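# NONEXPANSIVE RETRACTS, GENERALIZED NONEXPANSIVE RETRACTS AND THE SCHATTEN CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space is a nonexpansive retract if and only if all its tangent cones are generalized nonexpansive retracts. With this criterion we determine all nonexpansive retracts of the Schatten class $S_p$, where $1<p<\infty$ and $p\ne2$, in terms of its one-complemented real subspaces. In particular, no proper nonexpansive retract of $S_p$ has a dense real affine hull.

2020 *Mathematics Subject Classification.* Primary 47H09, 46B20, 47B10.

*Key words and phrases.* Duality mapping, generalized nonexpansive retract, nonexpansive retract, Schatten class, tangent cone.

## 1. Introduction

Let $E$ be a real Banach space. A nonempty set $C\subset E$ is a *nonexpansive retract* if some nonexpansive mapping from $E$ onto $C$ fixes every point of $C$. We consider the problem of deciding which sets have this property. In a uniformly convex space, this amounts to asking which nonempty sets are fixed point sets of nonexpansive mappings of the whole space.

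In a Hilbert space these are the closed convex sets, but elsewhere they are much rarer; see Bruck [8, 9]. Calvert [11] described the ranges of contractive linear projections by means of the duality mapping $J$. Beauzamy and Maurey [5] approached the nonlinear problem through optimal sets, and Davis and Enflo [12] treated it in real $\ell_p$. In the Schatten classes, Arazy and Friedman [2] classified the contractive *complex-linear* projections. See [3, 7] for recent linear results and [18] for a survey.

Ibaraki and Takahashi [14] introduced another kind of retract, for which there is a complete answer:

**Theorem 1.1** (Kohsaka & Takahashi [16])**.** *A nonempty closed subset $C$ of a smooth, strictly convex and reflexive Banach space is a generalized nonexpansive retract precisely when $JC$ is closed and convex. The retraction can then be chosen to be sunny.*

Honda, Takahashi and Yao [13] later showed that a closed convex cone which is a nonexpansive retract is a generalized nonexpansive retract.

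Our first aim is to show that, in a uniformly convex and uniformly smooth space, the condition of Theorem 1.1 imposed on every tangent cone characterizes the nonexpansive retracts (Theorem 3.1). Our main aim is to use this to solve the problem in $S_p$, where $1<p<\infty$ and $p\neq2$ (Theorem 5.5).

For real Hilbert spaces $U$ and $V$, let $\mathrm{Sp}_p(U,V)$ be $U\oplus V$ with the norm given by
$$\|u+v\|^p=\tfrac12\big((|u|+|v|)^p+\big||u|-|v|\big|^p\big).$$
We allow $V=0$. We associate with each one-complemented real subspace $Y$ of $S_p$ an isometric decomposition
$$Y=Y_0\oplus_p\ell_p(I)\oplus_p\Big(\bigoplus_j \mathrm{Sp}_p(U_j,V_j)\Big)_p,\qquad \dim U_j\ge2. \tag{1.1}$$
After a translation, the closed affine hull of any nonexpansive retract is such a subspace $Y$. We prove that a set with closed affine hull $Y$ is a nonexpansive retract if and only if it is the product of

- the whole of $Y_0$,
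- a subset of $\ell_p(I)$ defined by affine inequalities, each involving at most two coordinates, and
- closed convex subsets of the spaces $U_j$ and $V_j$.

No interior point or boundedness is assumed. The subspaces $Y$ are recognized by Calvert's criterion, and we do not list the possible spaces $Y_0$. Since $Y$ is only real-linear, the theorem of [2] does not apply to it. The linear theory that we need is proved in Section 4. Finally, we obtain rigidity results for nonexpansive mappings and accretive operators in $S_p$ (Corollary 6.1).

## 2. Preliminaries

From now on, $E$ is a uniformly convex and uniformly smooth real Banach space, and *retract* means nonexpansive retract. For $r>1$, let $J_r$ be the derivative of $\|\cdot\|^r/r$, and put $J=J_2$. The mapping $J_r$ is a homeomorphism of $E$ onto $E^*$, uniformly continuous on bounded sets. Its inverse is the corresponding mapping of $E^*$ for the conjugate exponent.

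A *cone* is a closed convex cone with vertex $0$. If $K$ is a cone, then $J_rK$ is closed and does not depend on $r$. We put $L(K)=K\cap(-K)$. The *tangent cone* $T_C(z)$ of a closed convex set $C$ at $z\in C$ is the closure of $\bigcup_{t>0}t(C-z)$. We have
$$C=\bigcap_{z\in C}(z+T_C(z)). \tag{2.1}$$

A retraction $R$ from $E$ onto $C$ is *sunny* if $R(Rx+t(x-Rx))=Rx$ for $t\geq 0$. It is *generalized nonexpansive* if $\phi(Rx,y)\le\phi(x,y)$ for $x\in E$ and $y\in C$, where $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$.

**Lemma 2.1** ([8, 14])**.** *Let $C\subset E$ be nonempty and closed.*

(a) *A mapping $R:E\to C$ is a sunny nonexpansive retraction onto a convex set $C$ if and only if $z=Rx$ always satisfies $\langle x-z,J(y-z)\rangle\le0$ for all $y\in C$. At most one $z\in C$ satisfies these inequalities.*

(b) *If $R$ is a sunny generalized nonexpansive retraction onto $C$ and $z\in C$, then $z=Rx$ if and only if $\langle x-z,Jy-Jz\rangle\le0$ for all $y\in C$.*

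A subspace is *one-complemented* if it is the range of a contractive linear projection.

**Lemma 2.2** ([11]; see [18])**.** *A closed subspace $Y$ of $E$ is one-complemented if and only if $JY$ is a subspace. The projection $P$ is then unique, $P^*$ has range $JY$, and restriction identifies $JY$ isometrically with $Y^*$.*

We regard the Schatten class $S_p$ on complex $\ell_2$ as a real space and write $S_p^h$ for its self-adjoint part. The mapping
$$x\mapsto2^{-1/p}\begin{pmatrix}0&x\\x^*&0\end{pmatrix} \tag{2.2}$$
identifies $S_p$ with a one-complemented subspace of $S_p^h$. It is therefore enough to study $S_p^h$. Its dual is $S_q^h$, where $1/p+1/q=1$, and $J_px=j_p(x)$ with $j_p(t)=|t|^{p-1}\operatorname{sgn}t$.

We write $s(x)$ for the support projection of $x$. Elements $x,y\in S_p^h$ are *orthogonal* if $xy=0$. An *orthogonal pair* consists of two nonzero orthogonal elements.

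**Lemma 2.3** ([1, 4, 17, 22])**.** *Let $1<p<\infty$.*

(a) *$S_p$ is uniformly convex and uniformly smooth. If $p>2$, then $J_p$ is Lipschitz on bounded sets.*

(b) *If $p\ne2$, $x,y\in S_p^h$ and $\|x\pm y\|^p=\|x\|^p+\|y\|^p$, then $xy=0$. The same holds in $L_p(\mu)$.*

(c) *$S_p$ is stable: for bounded sequences, the two iterated limits of $\|x_m+y_n\|$ agree whenever both exist.*

We also use three classical facts.

**Lemma 2.4** (see [6, 10])**.**

(a) *If $O$ is a nonempty closed bounded subset of a reflexive space, then the functionals attaining their maximum on $O$ are dense in the dual.*

(b) *Every group $\Gamma$ has a mean on $\ell_\infty(\Gamma)$ that is translation invariant on the weakly almost periodic functions. These are the bounded functions $f$ for which the iterated limits of $f(g_mh_n)$ agree whenever both exist.*

(c) *An ultraproduct of $\ell_p$-sums of real Hilbert spaces embeds isometrically in some $L_p(\mu)$.*

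## 3. Results on nonexpansive retracts

Fix $r>1$. The *barycenter* of $y_1,\dots,y_n$ with weights $\alpha_i\ge0$, not all zero, is the unique minimizer over $E$ of $\sum\alpha_i\|\cdot-y_i\|^r$.

The new condition in the next theorem is (d). The equivalence of (a) and (b) is due to Reich [19], and (c) is a form of the optimality of [5]. The use of a mean in the proof follows [19, 21].

**Theorem 3.1.** *Let $C$ be a nonempty closed subset of a uniformly convex and uniformly smooth Banach space $E$. The following are equivalent:*

(a) *$C$ is a sunny nonexpansive retract;*

(b) *$C$ is a nonexpansive retract;*

(c) *$C$ contains all barycenters of its points;*

(d) *$C$ is convex and each $T_C(z)$ is a generalized nonexpansive retract, that is, $JT_C(z)$ is convex.*

*Proof.* The two forms of (d) agree by Theorem 1.1. Clearly (a) implies (b). A nonexpansive mapping that fixes $y_1,\dots,y_n$ fixes their barycenter, by uniqueness. So (b) implies (c).

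Assume (c). The barycenters of two points fill the segment between them, so $C$ is convex. Translate so that $z=0$. Let $b_\lambda$ be the barycenter of $0,y_1,y_2\in C$ with weights $\lambda,\alpha_1,\alpha_2$. As $\lambda\to\infty$ we have $b_\lambda\to0$, and hence
$$\lambda J_rb_\lambda=\sum\alpha_iJ_r(y_i-b_\lambda)\to\sum\alpha_iJ_ry_i .$$
Thus the last sum lies in $JT_C(0)$. Since the positive multiples of $J_rC$ are dense in $JT_C(0)$, we obtain (d).

Assume (d). We shall use twice the following observation:
$$\xi\in JT_C(z)\ \text{ and }\ \xi\le0\text{ on }T_C(z)\quad\Longrightarrow\quad\xi=0. \tag{3.1}$$
It follows by evaluating $\xi$ at $J^{-1}\xi$. If $y_i\in C$ and $z$ minimizes $\sum\alpha_i\|\cdot-y_i\|^r$ over $C$, then (3.1) applies to $\xi=\sum\alpha_iJ_r(y_i-z)$. So $z$ is the barycenter, and (c) holds.

Next, each $x\in E$ admits a point $x'\in C$ with $\|x'-y\|\le\|x-y\|$ for all $y\in C$. By weak compactness it suffices to consider finitely many points $y_i$. Put $h_i=\|\cdot-y_i\|^r-\|x-y_i\|^r$. If no such point existed, then $\max_ih_i$ would have a positive minimum on $C$. By separation in $\mathbb R^n$, some convex combination $\sum\alpha_ih_i$ would be positive on $C$. This fails at the barycenter.

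Now fix $x\in E$ and $z_1\in C$. Put $t_n=1/n$ and $z_{n+1}=(z_n+t_n(x-z_n))'$. This sequence is bounded, and for $y\in C$,
$$\|z_{n+1}-y\|^2\le\|z_n-y\|^2+2t_n\langle x-z_n,J(z_n-y)\rangle+o(t_n).$$
Let $M(c_n)$ be the limit of $\sum_{n\le N}t_nc_n/\sum_{n\le N}t_n$ along a fixed free ultrafilter. Summation gives
$$M\langle x-z_n,J(z_n-y)\rangle\ge0\qquad(y\in C). \tag{3.2}$$
The function $y\mapsto M\|z_n-y\|^2$ is convex, coercive and differentiable. Let $z$ minimize it over $C$. The functional $\xi=M\langle\cdot,J(z_n-z)\rangle$ is nonpositive on $T_C(z)$ and lies in the closed convex set $JT_C(z)$. So $\xi=0$ by (3.1), and (3.2) gives
$$M\|z_n-z\|^2\le\langle x-z,\xi\rangle=0.$$
By continuity, (3.2) becomes $\langle x-z,J(z-y)\rangle\ge0$ for all $y\in C$. Lemma 2.1 yields (a). $\square$

In particular, a subspace is a retract exactly when it is one-complemented.

**Corollary 3.2.**

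(a) *A nonempty intersection of retracts is a retract. So is the closure of a nonempty set that contains all barycenters of its points.*

(b) *If $C$ is a retract, so are $T_C(z)$, $L(T_C(z))$ and the closed span of $C-C$.*

(c) *A finite-dimensional retract is an intersection of half-spaces of its affine hull whose boundaries are translates of one-complemented subspaces.*

*Proof.* Barycenters depend norm-to-weak continuously on the points, and closed convex sets are weakly closed. So (a) follows from Theorem 3.1(c).

For (b), note that $T_C(z)$ is the closure of an increasing union of retracts. Since $T_C((z+z')/2)$ contains $T_C(z)$ and $T_C(z')$, the tangent cones form a directed family. Their union is dense in the closed span of $C-C$.

For (c), take the supporting half-spaces at the smooth points of the relative boundary [20, Theorem 18.8] and apply (b). $\square$

**Proposition 3.3.** *If a cone $K$ is a retract of $E$ with closed span $Y$, then $JK$ is a retract of $E^*$ with closed span $JY$.*

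*Proof.* The set $JK=JT_K(0)$ is a cone. Let $R$ be the sunny nonexpansive retraction onto $K$. Since $T_K(Rx)$ contains $K$ and $-Rx$, we have $\langle x-Rx,Jy-JRx\rangle\le0$ for $y\in K$. Hence $R$ is also the sunny generalized nonexpansive retraction, as in [13].

Let $a\in K$. By the two parts of Lemma 2.1, the cones $JT_K(a)$ and $T_{JK}(Ja)$ both have the polar $\{v:R(a+v)=a\}$. So they coincide, and $J^{-1}T_{JK}(Ja)$ is convex. By Theorem 3.1, $JK$ is a retract.

Its closed span $Z$ is contained in $JY$. Since $J^{-1}Z$ is a closed subspace containing $K$, we have $Z=JY$. $\square$

The next lemma turns linear information into information about cones. Its proof is the usual Nagumo invariance argument.

**Lemma 3.4.** *Let a cone $K$ be a retract with closed span $Y$, and put $L=L(K)$. Let $\mathcal A$ be the algebra of bounded operators on $Y$ that leave invariant every one-complemented subspace between $L$ and $Y$. If $A\in\mathcal A$ and $A^2=0$, then $AY\subset L$. Consequently, the idempotents of $\mathcal A$ commute on $Y/L$.*

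*Proof.* For $z\in K$, the one-complemented subspace $L(T_K(z))$ contains $L$ and $z$. So $Az\in T_K(z)$.

Let $y\in K$ and $d(t)=\operatorname{dist}(e^{tA}y,K)$. Let $z$ be the point of $K$ nearest to $e^{tA}y$. As $s\downarrow0$,
$$d(t+s)\le e^{s\|A\|}d(t)+\operatorname{dist}(e^{sA}z,K)=e^{s\|A\|}d(t)+o(s).$$
Hence $d(t)=0$ for $t\ge0$. The same holds for $-A$. If $A^2=0$, this gives $y+\mathbb RAy\subset K$, so $Ay\in L$. Thus $AY\subset L$.

If $\Pi\in\mathcal A$ is idempotent and $A\in\mathcal A$ is arbitrary, then $\Pi A-A\Pi$ is the difference of $\Pi A(1-\Pi)$ and $(1-\Pi)A\Pi$. Both have square zero. $\square$

A retract with empty interior need not have any smooth boundary point. The following lemma provides a substitute.

**Lemma 3.5.** *Let a cone $K$ be a retract with separable closed span $Y$, and let $w\in Y\setminus L(K)$. Then there are cones $K=K_0\subset K_1\subset\dots\subset Y$, all retracts, such that $w\notin L(K_n)$ for every $n$ and the closure of $\bigcup L(K_n)$ has codimension at most one in $Y$.*

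*Proof.* Let $(z_n)$ list a countable dense subset of $K$, each element infinitely often. Given $K_n$, choose a functional $f\le0$ on $K_n$ with $f(w)\ne0$. Choose $\delta>0$ with $\delta\|w\|<|f(w)|$. Let $z$ minimize over $K_n$ the coercive convex function
$$-f(y)+\lambda\operatorname{dist}(y-z_n,\mathbb Rw)+\delta\|y\|.$$
Comparison with $y=z_n$ shows that $\operatorname{dist}(z-z_n,\mathbb Rw)\le2^{-n}$ if $\lambda$ is large.

Put $K_{n+1}=T_{K_n}(z)$, so that $z\in L(K_{n+1})$. By the subdifferential sum rule, some functional $f-\lambda g-\delta h$ with $g(w)=0$ and $\|h\|\le1$ is nonpositive on $K_{n+1}$. It does not vanish at $w$, so $w\notin L(K_{n+1})$. Finally, $\bigcup L(K_n)+\mathbb Rw$ is dense in $Y$. $\square$

## 4. One-complemented real subspaces of Schatten classes

Until the end of Lemma 4.7, we assume $1<p<2<q$ and write $J$ for $J_p$. The space $Y$ is a one-complemented subspace of $S_p^h$ with projection $P$. Square brackets after a function denote divided differences.

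For $a\in S_p^h$, put
$$Q_ay=(1-s(a))\,y\,(1-s(a)).$$
Let $a,b$ be orthogonal, with eigenprojections $e_\lambda$ and $f_\mu$. For $\rho\ne0$, put
$$\Pi^\rho_{a,b}y=\sum_{\mu\ne0}(e_{\rho\mu}yf_\mu+f_\mu ye_{\rho\mu}).$$
These are contractive projections. The range of $\Pi^\rho_{a,b}$ consists of the elements $u+u^*$ with $u=s(a)us(b)$ and $au=\rho ub$.

As in [2, 3], we differentiate the duality mapping. Let $\xi,\eta\in S_q^h$, and take an orthonormal basis $(\zeta_i)$ with $\xi\zeta_i=\lambda_i\zeta_i$. Since $j_q$ is of class $C^1$,
$$j_q(\xi+t\eta)\zeta_k-j_q(\lambda_k)\zeta_k=t\,j_q[\xi+t\eta,\lambda_k]\,\eta\zeta_k .$$
Together with Lemma 2.3(a), this shows that $(J_q(\xi+t\eta)-J_q\xi)/t$ converges weakly as $t\to0$. The limit $G_\xi\eta$ has the matrix entries
$$(G_\xi\eta)_{ik}=j_q[\lambda_i,\lambda_k]\,\eta_{ik}. \tag{4.1}$$
The operators $G_\xi:S_q^h\to S_p^h$ are symmetric, and they are uniformly bounded for bounded $\xi$. The kernel of $G_\xi$ is the range of $Q_\xi$.

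If $\xi\in JY$, then $G_\xi(JY)\subset Y$. So $G_\xi P^*=PG_\xi P^*$, and symmetry gives
$$G_\xi P^*=PG_\xi\qquad(\xi\in JY). \tag{4.2}$$

**Lemma 4.1.** *If $a\in Y$, then $Q_aY\subset Y$. If $a,b\in Y$ are orthogonal, then $\Pi^\rho_{a,b}Y\subset Y$, and $\Pi^\rho_{a,b}Y=0$ implies $\Pi^\rho_{a,b}JY=0$.*

*Proof.* By (4.2), $P^*$ preserves $\ker G_{Ja}=Q_aS_q^h$. So $P^*Q_a$ is a contractive projection with range in $JY$. By Lemma 2.2, its adjoint $Q_aP$ has range in $Y$.

Take a common eigenbasis of $a$ and $b$, and let $(\varepsilon_\alpha)$ be the usual associated real basis of Hermitian matrices. By (4.1), $G_{tJa+Jb}\,\varepsilon_\alpha=m_\alpha(t)\varepsilon_\alpha$. By (4.2),
$$m_\beta(t)\operatorname{tr}(\varepsilon_\alpha P\varepsilon_\beta)=m_\alpha(t)\operatorname{tr}(\varepsilon_\beta P\varepsilon_\alpha).$$
If $Q_{a+b}\varepsilon_\beta=0$, then $m_\beta\not\equiv0$. In that case $P\varepsilon_\beta$ involves only indices $\alpha$ for which $m_\alpha$ is a nonzero multiple of $m_\beta$.

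For an entry joining nonzero eigenvalues $\lambda$ of $a$ and $\mu$ of $b$, we have $m(0)\ne0$ and $m'(0)/m(0)=j_p(\lambda/\mu)\neq0$. For every other entry, $m$ is constant or vanishes at $0$. Therefore
$$P\Pi^\rho_{a,b}=\Pi^\rho_{a,b}P(1-Q_{a+b}).$$
Since $(1-Q_{a+b})Y\subset Y$, this gives $\Pi^\rho_{a,b}Y\subset Y$. If $\Pi^\rho_{a,b}Y=0$, it gives $P\Pi^\rho_{a,b}=0$, and we take adjoints. $\square$

**Remark 4.2.** The restriction $p<2$ is needed here. Let $N=e_{12}+e_{13}+e_{23}$ and $x(z)=zN+\bar zN^*$. Since $N^3=0$, the cubes $x(z)^3$ form a real plane. So $\{x(z):z\in\mathbb C\}$ is one-complemented in $S_4^h$. The $3\times3$ determinant of $x(z)$ is $2|z|^2\operatorname{Re}z$, so $Q_{x(i)}x(1)$ has rank one. It cannot lie in this plane of traceless matrices. We shall reach $p>2$ through Proposition 3.3.

A *piece* of $x\in Y$ is an element $y\in Y$ orthogonal to $x-y$. An *atom* is a nonzero element whose only pieces are $0$ and itself.

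Every $x\ne0$ has a piece that is an atom. Indeed, decreasing nets of pieces converge in norm. So Zorn's lemma gives a minimal piece with operator norm $\|x\|_\infty$, and such a piece is an atom. By exhaustion, every element is a sum of orthogonal atoms.

Call two atoms equivalent if they are joined by a finite chain of atoms in which consecutive members are not orthogonal. The closed spans of the equivalence classes are the *factors* of $Y$. They are mutually orthogonal, and $Y$ is their $\ell_p$-sum. Each is one-complemented, and none is the sum of two nonzero orthogonal subspaces.

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. A *frame* is a space $\mathrm{Sym}_2(\mathbb R)\otimes h$, relative to a decomposition $\ell_2=(\mathbb C^2\otimes H_1)\oplus H_0$ with $H_1\neq0$. Here $h$ is an injective self-adjoint element of $S_p(H_1)$, and the operators vanish on $H_0$. Orthogonal atoms $a,b$ are *linked* if $s(a)Ys(b)\ne0$.

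**Lemma 4.3.** *Let $a,b$ be orthogonal atoms of norm one, and let $0\ne y\in\Pi^\rho_{a,b}Y$. Then $\rho=\pm1$, and $a,b,y$ span a frame in which*
$$a=e_{11}\otimes h,\qquad\rho b=e_{22}\otimes h,\qquad y\in\mathbb R\,\sigma_1\otimes h .$$
*In particular, $y^2$ is a positive multiple of $a^2+b^2$.*

*Proof.* The element $x=a+\rho b$ commutes with $y$. Let $g_t$ be the projection onto $\ker(y-tx)\cap s(x)\ell_2$, and choose $t\ne0$ with $g_t\ne0$. Then $xg_{\pm t}=Q_{y\mp tx}x\in Y$.

Conjugation by $s(a)-s(b)$ exchanges $g_t$ and $g_{-t}$. So $g=g_t+g_{-t}$ commutes with $s(a)$ and $s(b)$, and has nonzero product with each. Hence $ag=Q_b(xg)$ is a nonzero piece of $a$, which gives $ag=a$. Likewise $bg=b$. Thus $y^2=t^2x^2$.

Rescale $y$ so that $t=1$, and put $u=s(a)ys(b)$. Then $uu^*=a^2$ and $u^*u=\rho^2b^2$, so $|\rho|=1$. By polar decomposition, $u=aw$ for a unitary $w:s(b)\ell_2\to s(a)\ell_2$. The relation $au=\rho ub$ gives $w^*aw=\rho b$. Identifying the two supports through $w$, we obtain the frame. $\square$

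We call this a *frame on $a,b$*. By Lemma 4.1, any two linked atoms have one in $Y$. A frame decomposes $S_p^h$ into
$$E_1=\mathrm{Sym}_2(\mathbb R)\otimes S_p^h(H_1),\qquad E_2=\sigma_2\otimes S_p^h(H_1),$$
$$E_3=\mathbb R^2\otimes_{\mathbb R}S_p(H_0,H_1),\qquad E_4=S_p^h(H_0),$$
where $E_3$ represents the off-diagonal blocks between $\mathbb C^2\otimes H_1$ and $H_0$.

**Lemma 4.4.** *Consider a frame $\mathrm{Sym}_2(\mathbb R)\otimes h$.*

(a) *The operators $Q_{e\otimes h}$, where $e$ runs over the real rank-one projections, generate the unital algebra $M_3(\mathbb R)\oplus\mathbb R\oplus M_2(\mathbb R)\oplus\mathbb R$, acting on the first tensor factors of $E_1\oplus E_2\oplus E_3\oplus E_4$.*

(b) *A one-complemented subspace containing $e_{11}\otimes h$ and $\sigma_1\otimes h$ contains the frame.*

*Proof.* The operator $Q_{(1-e)\otimes h}$ acts on the four summands by $m\mapsto\operatorname{tr}(me)e$, by $0$, by $e$ and by $1$. In the first and third cases these rank-one projections generate the full matrix algebra. The four irreducible representations are pairwise inequivalent, which gives (a).

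The eigenvalues of $m=e_{11}+\sigma_1$ are nonzero and have different moduli. So $j_p(m)=\alpha m+\beta1$ with $\beta\ne0$. Hence the $J$-image of the subspace contains $e_{22}\otimes Jh$, which gives (b). $\square$

**Lemma 4.5.** *Any two orthogonal atoms of a factor $W$ are linked.*

*Proof.* Extend the atoms $a,b$ to a maximal orthogonal family $(a_i)$ of atoms of $W$, all normalized. Linking is transitive in this family. Indeed, given a frame on $a_i,a_j$, the algebra $M_2(\mathbb R)$ of Lemma 4.4 turns a link between $a_j$ and $a_k$ into one between $a_i$ and $a_k$.

Suppose that $a,b$ are not linked. Let $c=\sum2^{-i}a_i$, summed over $a$ and the atoms linked to it, and let $d$ be the corresponding sum over the rest. Put $e=s(c)$, $f=s(d)$ and $g=1-e-f$. Maximality and Lemma 4.1 give
$$gWg=0,\qquad eWf=0,\qquad e(JW)f=0.$$
So $W=Q_dW\oplus Q_cW$. We obtain a contradiction by showing that these two subspaces are orthogonal.

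Let $x\in Q_dW$ and $x'\in Q_cW$. Then $xx'=exgx'f$. Take eigenvectors $c\zeta=\lambda\zeta$ and $d\zeta'=\mu\zeta'$ with $\lambda\mu\ne0$. After rescaling $d$, we may assume $|\lambda|\ne|\mu|$.

For $y=c+d+\varepsilon(x+x')$, we have $(y-\lambda)\zeta=\varepsilon x\zeta$ and $(y-\mu)\zeta'=\varepsilon x'\zeta'$. Also $\zeta'$ and $x'\zeta'$ are orthogonal to $\zeta$. Newton's interpolation formula therefore gives
$$0=\langle j_p(y)\zeta',\zeta\rangle=\varepsilon^2\langle j_p[y,\lambda,\mu]x'\zeta',x\zeta\rangle .$$
The function $j_p[\,\cdot\,,\lambda,\mu]$ is continuous. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we find
$$j_p[0,\lambda,\mu]\,\langle gx'\zeta',x\zeta\rangle=0.$$
The coefficient equals $(|\lambda|^{p-2}-|\mu|^{p-2})/(\lambda-\mu)\ne0$. Hence $xx'=0$. $\square$

The next proof compresses generators of isometries, a device used by Kalton and Wood [15].

**Lemma 4.6.** *If $Y$ contains no orthogonal pair, then $Y$ is a Hilbert space.*

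*Proof.* Commuting elements $x,y\in Y$ with $x\ne0$ are proportional. Indeed, simultaneous diagonalization gives $t$ with $Q_{y-tx}x\ne0$, and this element of $Y$ is orthogonal to $y-tx$.

Put $Z=JY\subset S_q^h$, and let $\Gamma$ be the group of its surjective linear isometries. We first show that every orbit in the unit sphere is dense there.

For a bounded skew-adjoint operator $k$, define $X_kz=P^*(kz-zk)$ on $Z$. Then $\langle X_kz,J_qz\rangle=0$, so $e^{tX_k}\in\Gamma$. Let $O$ be the closure of an orbit in the sphere, and suppose that $0\neq y\in Y$ attains its maximum on $O$ at $z$. Then $\operatorname{tr}(k(zy-yz))=0$ for all $k$. So $z$ commutes with $y$, and therefore $z=\pm Jy/\|Jy\|$. Since $O=-O$, Lemma 2.4(a) shows that $O$ is the whole sphere.

Put $D(x,z)=\operatorname{tr}(zG_xz)$. For fixed $z$, this function of $x$ is uniformly continuous on bounded sets. To see this, we may assume that $z$ has finite rank. Replace $j_q$ in (4.1) by a polynomial whose derivative is within $\varepsilon$ of $j_q'$ on a suitable bounded interval. This changes $D$ by at most $\varepsilon\|z\|_2^2$ and makes it a polynomial in $x$.

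Fix a unit vector $b\in Z$, and let $M$ be the mean of Lemma 2.4(b). By Lemma 2.3(c), the functions $g\mapsto\|gb\pm z\|^q$ are weakly almost periodic. Hence
$$\Phi(z)=M_g\big(\|gb+z\|^q+\|gb-z\|^q-2\big)$$
is $\Gamma$-invariant. By the uniform continuity just proved,
$$\lim_{t\to0}t^{-2}\Phi(tz)=q\,M_gD(gb,z).$$
This is an invariant continuous quadratic form, so it equals $\kappa\|z\|^2$. It remains to exclude $\kappa=0$.

If $\kappa=0$, there are unit vectors $z,b_n\in Z$ with $D(b_n,z)\to0$. Since $j_q[\lambda,\mu]\ge|\lambda|^{q-2}/2$, we have $\||b_n|^{(q-2)/2}z\|_2\to0$, and so $\|b_nz\|_\infty\to0$. Approximating $z$ by its finite-rank spectral truncations, we get $\|z\pm b_n\|^q\to2$.

Given a unit vector $v\in Z$, choose $g_n\in\Gamma$ such that $x_n=g_nz$ and $y_n=g_nb_n$ satisfy $x_n+y_n\to2^{1/q}v$. In $S_{q/2}$,
$$\left\|\begin{pmatrix}x_n^2&x_ny_n\\y_nx_n&y_n^2\end{pmatrix}\right\|_{q/2}=\|x_n^2+y_n^2\|_{q/2}\le\frac{\|x_n+y_n\|_q^2+\|x_n-y_n\|_q^2}2\to2^{2/q}.$$
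The diagonal part of this matrix has norm $2^{2/q}$. It is the midpoint of the matrix and a unitary conjugate of it. So uniform convexity gives $x_ny_n\to0$.

Let $m$ be the supremum of the operator norm on the unit sphere of $Z$. Since $(x_n+y_n)^l-x_n^l-y_n^l\to0$ for every $l$, we have $\limsup\|x_n+y_n\|_\infty\le m$. Hence $2^{1/q}\|v\|_\infty\le m$ for every unit vector $v\in Z$, which is impossible. $\square$

Within a factor $W$, write $a^\perp=Q_aW$. We call $W$ *thin* if it has orthogonal atoms $a,b$ with $a^\perp=\mathbb Rb$ and $b^\perp=\mathbb Ra$. We call $W$ *thick* if it contains an orthogonal pair and is not thin.

**Lemma 4.7.** *A thin factor $W$ is isometric to $\mathrm{Sp}_p(U,V)$ with $\dim U\ge2$ and $V\ne0$. Moreover:*

(a) *$\dim y^\perp\le1$ for every nonzero $y\in W$;*

(b) *a one-complemented subspace $Z\subset W$ containing an orthogonal pair equals $(Z\cap U)\oplus(Z\cap V)$.*

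*Proof.* Normalize $a$ and $b$, and put $W^\pm=\Pi^{\pm1}_{a,b}W$ and $x=a+b$. On $W$ we have
$$1-Q_a-Q_b+Q_x=\Pi^1_{a,b}+\Pi^{-1}_{a,b}.$$
So $W=U\oplus V$, where
$$U=\mathbb R(a-b)\oplus W^+,\qquad V=\mathbb Rx\oplus W^- .$$
By Lemma 4.5, replacing $b$ by $-b$ if necessary, we may assume $W^+\ne0$.

The elements of $W^+$ commute with $x$ and anticommute with $a-b$. Those of $W^-$ anticommute with $x$. By Lemma 4.3, it follows that $y^2=|y|^2x^2$ for $y\in U\cup V$, where $|\cdot|$ is a Hilbert norm on each of $U$ and $V$.

We claim that $U$ commutes with $V$. Let $u\in U$ with $|u|=1$, and let $y\in W^-$. The elements $x\pm u$ form an orthogonal pair whose supports add up to $s(x)$. The elements $Q_{x\pm u}y\in W$ anticommute with $x$, so they belong to $W^-$. Their supports are smaller than $s(x)$, so they vanish. Hence $y$ anticommutes with $s(x+u)-s(x-u)$. It therefore commutes with $(s(x+u)-s(x-u))x=u$.

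Now let $u\in U$ and $v\in V$ with $|u|=|v|=1$. Then $c=v+u$ and $d=v-u$ are orthogonal. They are exchanged by conjugation with $\operatorname{sgn}u'$, for any nonzero $u'\in U\ominus u$. Thus
$$\|\alpha u+\beta v\|^p=|\alpha+\beta|^p+|\alpha-\beta|^p .$$
This gives the isometry after rescaling.

Finally, $(v+u)(v-u)=(|v|^2-|u|^2)x^2$ for all $u\in U$ and $v\in V$. So any member of an orthogonal pair is a multiple of an element $c$ as above. The projections $Q_d$, $Q_c$, $\Pi^1_{c,d}$ and $\Pi^{-1}_{c,d}$ decompose $W$ as
$$\mathbb Rc\oplus\mathbb Rd\oplus(U\ominus u)\oplus(V\ominus v).$$
This proves (a), and (b) follows from Lemma 4.1 applied to $Z$. $\square$

We can now define (1.1). For $p<2$, the space $Y_0$ is the sum of the thick factors, and $\ell_p(I)$ is the sum of the one-dimensional factors. The remaining factors have the required form by Lemmas 4.6 and 4.7.

For $p>2$, we decompose $JY$ in this way and take duals. Here we use that the dual of $\mathrm{Sp}_q(U,V)$ is $\mathrm{Sp}_p(U,V)$.

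## 5. Classification theorem

Call a nonzero continuous functional on the space (1.1) *elementary* if it depends only on a single $U_j$, only on a single $V_j$, or only on at most two coordinates of $\ell_p(I)$. An *elementary half-space* is a set $\{y\in Y:f(y)\le c\}$ with $f$ elementary.

**Lemma 5.1.** *Let $p\ne2$, and let $Y$ be a one-complemented subspace of $S_p^h$ with a decomposition of the form* (1.1).

(a) *The duality mapping sends elementary half-spaces $\{f\le0\}$ onto elementary half-spaces of the dual. All elementary half-spaces are retracts.*

(b) *If $Y_0=0$ and the hyperplane $\ker f$ is one-complemented, then $f$ is elementary.*

*Proof.* The mapping $J_p$ acts separately on the $\ell_p$-summands, and by $j_p$ on each coordinate of $\ell_p(I)$. On $\mathrm{Sp}_p(U,V)$ it is $u+v\mapsto\alpha u+\beta v$. The coefficients depend only on $\rho=|u|$ and $\sigma=|v|$, and are positive on nonzero components. Together with Theorem 3.1, this proves (a).

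For $\rho>\sigma>0$,
$$\alpha=\frac{(\rho+\sigma)^{p-1}+(\rho-\sigma)^{p-1}}{2\rho},\qquad\beta=\frac{(\rho+\sigma)^{p-1}-(\rho-\sigma)^{p-1}}{2\sigma},$$
and $\alpha=\rho^{p-2}$ when $\sigma=0$. With $\tanh s=\sigma/\rho$, we have $\beta/\alpha=\tanh((p-1)s)/\tanh s$. So, for fixed $\sigma$, none of $\alpha$, $\beta$ and $\beta/\alpha$ is constant for large $\rho$.

In (b), Lemma 2.2 gives $n\in Y$ such that $f(y)=0$ if and only if $\langle n,J_py\rangle=0$. Write $Y=U_j\oplus V_j\oplus X$, where $X$ is the sum of the other summands. Suppose that $f$ is nonzero on two of these three spaces.

Choose $u+v+x\in\ker f$ whose components in these two spaces lie outside $\ker f$ and whose third component is zero. Add to $u$ a vector of the nonzero space $U_j\cap\ker f$. This gives $\rho$ any sufficiently large value, and does not change the inner product of $u$ with the $U_j$-component of $n$. Hence
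$$c_1\alpha+c_2\beta+c_3=0$$
for all large $\rho$, with exactly two of the constants $c_i$ nonzero. This is impossible.

It remains to consider $f$ supported on $\ell_p(I)$. If $f$ involves three coordinates, take multiples $y_1,y_2,y_3$ of the corresponding basis vectors with $f(y_i)=1$. Testing on $y_i-y_k$ shows that the numbers $\langle n,J_py_i\rangle$ are equal, and they are nonzero. Testing on $y_1+y_2-2y_3$ then gives $2=2^{p-1}$, a contradiction. $\square$

In the next three statements, $1<p<2$. The cone $K$ is a retract of $S_p^h$ with closed span $Y$, and $L=L(K)$.

**Lemma 5.2.** *Let $W$ be a thick factor of $Y$ with $W\not\subset L$. Then every factor of $L$ that contains an orthogonal pair is orthogonal to $W$.*

*Proof.* Suppose that $L$ contains a frame. By Lemma 4.1, the algebra of Lemma 4.4(a) restricts to a subalgebra of the algebra $\mathcal A$ of Lemma 3.4. The algebras $M_3(\mathbb R)$ and $M_2(\mathbb R)$ are generated by elements of square zero. Therefore
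$$Y=\bigoplus_{i=1}^4(Y\cap E_i),\qquad Y\cap(E_1+E_3)\subset L. \tag{5.1}$$

We claim that $L$ contains no frame on two atoms $a,b$ of $W$. Suppose that it does.

First assume $Q_{a+b}W\ne0$. Each atom $c$ of this space is linked to $a$ by Lemma 4.5. The linking elements belong to $Y\cap E_3\subset L$. By Lemma 4.4(b), $L$ contains a frame on $a,c$. In particular $c\in L$, and so $W\cap E_4\subset L$. Moreover, the space $E_2$ of the frame on $a,b$ lies in the space $E_3$ of the frame on $a,c$. So (5.1) gives $W\subset L$, a contradiction.

Now assume $Q_{a+b}W=0$. Since $W$ is thick, we may suppose that $\dim b^\perp\ge2$. By (5.1), $b^\perp\subset L$. If $b^\perp$ contained an orthogonal pair, it would contain a frame on two atoms orthogonal to $b$, and the previous case would apply. So every nonzero element of $b^\perp$ is an atom.

Normalize $a$ and $b$. For a unit vector $a'\in b^\perp$, put $\Lambda(a')=\Pi^1_{a',b}-\Pi^{-1}_{a',b}$ on $Y$. By Lemma 4.3,
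$$(\Lambda(a')y)\,b=a'\,y\,s(b)\qquad(y\in Y).$$
This identity determines $\Lambda(a')y$, which is off-diagonal with respect to $s(b)$. Hence $\Lambda$ extends linearly to $b^\perp$.

Move $a'$ from $a$ to $-a$ along the unit circle of a plane in $b^\perp$. The idempotents
$$\Pi^1_{a',b}=\tfrac12\big(\Lambda(a')^2+\Lambda(a')\big)\in\mathcal A$$
vary continuously in norm, and they commute on $Y/L$. Commuting idempotents at distance less than one are equal. So $\Pi^1_{a,b}$ and $\Pi^1_{-a,b}=\Pi^{-1}_{a,b}$ agree on $Y/L$. Their product is zero, so both vanish there. Thus $Y\cap E_2\subset L$, and again $W\subset L$. This proves the claim.

Let $L'$ be a factor of $L$ containing an orthogonal pair. Choose a maximal orthogonal family $(a_i)$ of unit atoms of $L'$ with at least two members. Any two of them have a frame in $L$. By (5.1), their pieces in $Y$ lie in $L$, so they are atoms of $Y$. Being linked, they belong to a single factor $W'$ of $Y$, and $W'\ne W$ by the claim.

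For $c=\sum2^{-i}a_i$, maximality gives $Q_cL'=0$. Since $Q_c$ preserves $W'$ and is the identity on the other factors of $Y$, we obtain $L'\subset W'$. $\square$

**Proposition 5.3.** *Every thick factor $W$ of $Y$ is contained in $L$.*

*Proof.* Suppose that $w\in W\setminus L$. Take $K_n$ from Lemma 3.5, and put
$$L_n=L(K_n),\qquad Z=W\cap\overline{\textstyle\bigcup_nL_n}.$$
Then $Z$ is one-complemented and has codimension at most one in $W$.

We first show that $Z$ contains no frame. By Lemmas 5.2 and 4.6, $L_n$ is an orthogonal sum $L_n'\oplus L_n''$. Here $L_n'$ is orthogonal to $W$, and $L_n''$ is an $\ell_p$-sum of Hilbert spaces.

For $y\in Z$, the contractive projections of $y$ onto $L_n$ converge to $y$. Their $L_n'$-components are pieces of their components outside $W$, and so tend to zero. By Lemma 2.4(c), $Z$ embeds isometrically in a real $L_p(\mu)$.

Suppose that $Z$ contains a frame. Let $f_0,f_1,f_3\in L_p(\mu)$ be the images of $1\otimes h$, $\sigma_1\otimes h$ and $\sigma_3\otimes h$. By Lemma 2.3(b), each of the pairs
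$$f_0\pm f_1,\qquad f_0\pm f_3,\qquad f_0\pm(f_1+f_3)/\sqrt2$$
has product zero. So $f_1^2=f_3^2=(f_1+f_3)^2/2$. This forces $f_1=0$, which is impossible.

Next we show that
$$c\in Z\text{ is an atom of }W\quad\Longrightarrow\quad c^\perp\subset Z. \tag{5.2}$$
Let $b\in c^\perp$ be an atom, and take a frame on $c,b$ with off-diagonal element $y$. Then $Z$ contains some $\beta b+\gamma y\ne0$. If $\beta\ne0$, applying $Q_c$ gives $b\in Z$. If $\beta=0$, Lemma 4.4(b) gives the same conclusion. Since the atoms span a dense subspace of $c^\perp$, (5.2) follows.

Suppose that $W$ has three orthogonal atoms. They span a one-complemented copy of $\ell_p^3$. By Lemma 5.1(b), one of them lies in $Z$. By (5.2), $Z$ then contains a frame on the other two, a contradiction.

Otherwise, both members of every orthogonal pair $a,b$ in $W$ are atoms. Since $W$ is thick, $a^\perp$ or $b^\perp$ has dimension at least two. That space contains a nonzero element of $Z$, which is an atom. Applying (5.2) twice, we get $a,b\in Z$. But $W$ contains a frame, and a frame is spanned by orthogonal pairs. This is again a contradiction. $\square$

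The part of the next proposition that concerns $\ell_p(I)$ goes back to [12]; we include a proof.

**Proposition 5.4.** *$K$ is an intersection of elementary half-spaces $\{f\le0\}$ of $Y$.*

*Proof.* By Proposition 5.3, $K$ is the sum of $Y_0$ and its intersection with the sum of the other factors. So we may assume $Y_0=0$.

Denote the factors by $W_k$. Let $\pi_k$ be the projection onto $W_k$, and put $\pi_F=\sum_{k\in F}\pi_k$. Let $\pi_B$ be the coordinate projection onto $B$, where $B$ is some $U_j$ or $V_j$.

Let $x_1,x_2\in K$. Let $m$ be either $\pi_Bx_1$, or $x_1-\pi_Bx_1$, or, when $x_1,x_2\in\ell_p(I)$, the coordinatewise median of $0,x_1,x_2$. We claim that $m\in K$.

An elementary half-space containing $0,x_1,x_2$ contains $m$. This is clear in the first two cases. For the median, let $f=f'+f''$, where each term depends on one coordinate. At least two of the three points satisfy $f'\ge f'(m)$, and at least two satisfy $f''\ge f''(m)$. So one satisfies both.

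*Reduction to finite dimension.* Extend $x_1,x_2$ to a sequence $(x_n)$ in $K$ with dense span and $\sum\|x_n\|<\infty$. In each $U_j$, each $V_j$ and each coordinate axis of $\ell_p(I)$, take the closed convex hull of $0$ and the components of the $x_n$. Let $\Delta$ be the product of these compact sets.

For $y\in\Delta$ we have $\|\pi_ky\|\le2\sum_n\|\pi_kx_n\|$, and the right side is $p$-summable in $k$. So $\Delta$ is compact. By Lemma 5.1(a), $C=K\cap\Delta$ is a compact retract. It therefore suffices to show that $\pi_Fm\in\pi_FC$ for every finite $F$.

The projection $\pi_F$ preserves barycenters for the exponent $r=p$. So $\pi_FC$ is a retract. The components of $\pi_Fx_1,\dots,\pi_Fx_N$ in the spaces $U_j$, $V_j$ and the coordinate axes span a finite-dimensional one-complemented subspace. Let $C_N$ be its intersection with $\pi_FC$, and let $Z$ be the span of $C_N$.

Since the $x_n$ have dense span, we can choose $N\geq2$ so that the following hold for the factors indexed by $F$:

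1. $\dim\pi_kZ\ge\min(3,\dim W_k)$ and $\dim\pi_{U_j}Z\ge2$;
2. $\pi_kZ$ is not a Hilbert space when $W_k$ is thin;
3. $\|\pi_k\cdot\|$ and $\|\pi_l\cdot\|$ are not proportional on $Z$ when $k\ne l$.

*The structure of $Z$.* Let $P_Z$ be the contractive projection onto $Z$, and put $A=P_Z\pi_k|_Z$. On $Z$, the functions $\psi=\|\cdot\|^p$ and $\psi_k=\|\pi_k\cdot\|^p$ satisfy $\nabla\psi_k=A^*\nabla\psi$. This identity persists after convolution with a Gaussian. The Hessians of the smoothed $\psi$ are positive definite, and $A$ is self-adjoint for each of them.

So $A$ is diagonalizable, and the mixed second derivatives between its different eigenspaces vanish. Removing the smoothing, we see that $Z$ is the $\ell_p$-sum of these eigenspaces. They are orthogonal by Lemma 2.3(b). Thus $A$ is scalar on each factor of $Z$, and $\psi_k/\psi$ is constant there.

The images under $\pi_k$ of different factors of $Z$ are orthogonal. By condition 1 and Lemma 4.7(a), exactly one of these images is nonzero. By condition 3, different indices $k$ correspond to different factors of $Z$. Hence $Z=\bigoplus_{k\in F}\pi_kZ$.

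By condition 2 and Lemmas 4.6 and 4.7(b), we conclude that
$$Z=\ell_p(I\cap F)\oplus_p\Big(\bigoplus_j\mathrm{Sp}_p(Z\cap U_j,Z\cap V_j)\Big)_p,$$
where $j$ runs over the relevant factors in $F$ and $\dim(Z\cap U_j)\ge2$. In particular, $\pi_Fm\in Z$.

By Corollary 3.2(c) and Lemma 5.1(b), $C_N$ is an intersection of elementary half-spaces of $Z$. It contains $0$, $\pi_Fx_1$ and $\pi_Fx_2$, so it contains $\pi_Fm$. This proves the claim.

*Conclusion.* By the claim, $K$ is the product of the cones $K\cap U_j$, $K\cap V_j$ and $K_I=K\cap\ell_p(I)$. It remains to treat $K_I$.

Let $x\in\ell_p(I)$ satisfy every elementary inequality $f\le0$ valid on $K_I$. For finite $F\subset I$, the closure of $\pi_FK_I$ is a retract spanning $\ell_p(F)$. So it contains $\pi_Fx$, by Corollary 3.2(c) and Lemma 5.1(b).

Given $\varepsilon>0$, choose successively a finite set $F$, a point $y\in K_I$, a finite set $F'\supset F$ and a point $y'\in K_I$ such that
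$$\|x-\pi_Fx\|,\quad\|\pi_F(y-x)\|,\quad\|y-\pi_{F'}y\|,\quad\|\pi_{F'}(y'-x)\|$$
are all less than $\varepsilon$. The median $m$ of $0,y,y'$ belongs to $K_I$. Coordinatewise, it lies between $y$ and $y'$ and satisfies $|m|\le\min(|y|,|y'|)$. Estimating on $F$, on $F'\setminus F$ and outside $F'$ gives $\|m-x\|\le6\varepsilon$. Hence $x\in K_I$. $\square$

We now obtain the main result. An empty intersection of half-spaces of $Y$ means $Y$ itself.

**Theorem 5.5.** *Let $1<p<\infty$ and $p\ne2$. Let $C$ be a closed subset of $S_p$ or $S_p^h$, translated so that $0\in C$, and let $Y$ be its closed real span. The following are equivalent:*

(a) *$C$ is a nonexpansive retract;*

(b) *$Y$ is one-complemented and $C$ is an intersection of elementary half-spaces of $Y$;*

(c) *$Y$ is one-complemented and, in its decomposition* (1.1),
$$C=\Big\{y_0+d+\sum_j(u_j+v_j)\in Y:\ y_0\in Y_0,\ d\in D,\ u_j\in A_j,\ v_j\in B_j\Big\},$$
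*where $A_j\subset U_j$ and $B_j\subset V_j$ are closed convex sets, and $D\subset\ell_p(I)$ is defined by a family of inequalities $\alpha d_i+\beta d_k\le\gamma$.*

*Proof.* By (2.2) we may work in $S_p^h$. Conditions (b) and (c) are equivalent by the Hahn–Banach theorem. They imply (a) by Lemma 5.1(a) and Corollary 3.2(a).

Assume (a). By Corollary 3.2, $Y$ is one-complemented, and each $K=T_C(z)$ is a retract with closed span $Y$.

If $p<2$, Proposition 5.4 shows that $K$ is an intersection of elementary half-spaces of $Y$. If $p>2$, Propositions 3.3 and 5.4 show the same for $JK$ in $JY$. Lemma 5.1(a), applied to $J^{-1}$, transfers this to $K$.

In both cases the decomposition of $Y$ does not depend on $z$. So (b) follows from (2.1). $\square$

## 6. Application to nonexpansive mappings and accretive operators

Recall that an operator $A\subset E\times E$ is *m-accretive* if, for every $\lambda>0$, its resolvent $R_\lambda=(I+\lambda A)^{-1}$ is an everywhere defined nonexpansive mapping. Then $R_\lambda y\to y$ as $\lambda\downarrow0$ for all $y\in\overline{D(A)}$.

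**Corollary 6.1.** *Let $1<p<\infty$ and $p\ne2$, and let $H$ be a separable complex Hilbert space. Let $E=S_p(H)$ with $\dim H\ge2$, or $E=S_p^h(H)$ with $\dim H\ge3$.*

(a) *Every proper nonexpansive retract of $E$ lies in a closed real affine hyperplane.*

(b) *A nonexpansive mapping of $E$ into itself whose fixed points lie in no such hyperplane is the identity.*

(c) *An m-accretive operator in $E$ whose domain lies in no such hyperplane is densely defined.*

*More generally, every nonempty fixed point set of a nonexpansive self-mapping of $E$, and the closure of the domain of every m-accretive operator in $E$, has the form in Theorem 5.5 after a translation.*

*Proof.* View $E$ as a one-complemented subspace of $S_p^h$, using (2.2) in the first case. Let $p<2$. The atoms of $E$ are its rank-one operators, and they are all equivalent. So $E$ is a single factor. The orthogonal complement of each atom has real dimension at least two, so this factor is thick.

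Hence (1.1) reduces to $E=Y_0$. By duality, the same holds for $p>2$. Theorem 5.5 now gives (a).

A nonempty fixed point set is closed and contains the barycenters of its points, so it is a retract. Let $b$ be a barycenter of points $y_i\in\overline{D(A)}$. Then
$$\limsup_{\lambda\downarrow0}\sum\alpha_i\|R_\lambda b-y_i\|^r\le\sum\alpha_i\|b-y_i\|^r .$$
By uniform convexity, $R_\lambda b\to b$, and so $b\in\overline{D(A)}$. Thus $\overline{D(A)}$ is also a retract by Theorem 3.1. The remaining assertions follow from (a) and Theorem 5.5. $\square$

The dimension restrictions are sharp. If $\dim H=1$, then $S_p(H)$ is a Euclidean plane. If $\dim H=2$, then $S_p^h(H)$ is isometric to $\mathrm{Sp}_p(\mathbb R^3,\mathbb R)$. In that space, the product of a ball of traceless matrices and an interval of scalar matrices is a bounded retract with nonempty interior.
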